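# Linear-Budget Lower Bounds for Ollivier–Ricci Curvature: Optimal Slack and the Greedy Barrier for Sublinear Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the Ollivier–Ricci curvature of an adjacent pair can be bounded in time nearly linear in the total size $s$ of its two local supports. At laziness $\alpha<1$, the endpoint-and-overlap bound has worst-case slack $2(1-\alpha)$. A randomized detour correction lowers the slack to $1-\alpha+\varepsilon$ in near-linear time. We prove that this constant is optimal: slack $(1-\alpha)(1-\varepsilon)$ requires $s^{1+\Omega(\varepsilon^3)}$ queries, even with access to distances, degrees, and adjacency lists. The main step is a new lower bound for maximum matching. Distinguishing bipartite graphs with a perfect matching of size $N$ from those with no matching larger than $(1/2+\varepsilon)N$ requires $N^{1+\Omega(\varepsilon^3)}$ queries. Hence the greedy ratio $1/2$ is optimal for estimating matching size in time $N^{1+o(1)}$. The previous superlinear barrier was at ratio $2/3$.

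## 1. Introduction

Ollivier–Ricci curvature (ORC) compares the transport distance between two local probability measures with the distance between their base points [1]. Its exact evaluation requires one optimization problem for each pair of vertices, and hypergraph curvature aggregates many such pairs [2]. The bounds of Jost and Liu [3] and Bauer, Jost, and Liu (BJL) [4] avoid this cost by using only endpoint mass and common-neighbor overlap.

Kang and Park [5] developed these bounds for hypergraph walks. They showed that the BJL formula is the best bound available from its three statistics, although its non-lazy slack can equal two. They also improved it by spending a budget of queries on short detours. This raises a question about all algorithms: how much slack is unavoidable when the work must remain nearly linear in the support sizes?

The answer is $1-\alpha$, half the worst-case slack of the BJL formula. Proving it requires deciding whether a near-linear number of queries can estimate the size of a maximum matching better than the greedy algorithm does. We show that it cannot.

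**Contributions.**

1. Theorem 9 shows that every matching approximation ratio above $1/2$ requires polynomially more than $N$ queries. It holds for bipartite graphs and with all the standard query types available together.
2. Theorems 4 and 11 identify $1-\alpha$ as the optimal curvature slack at near-linear cost.
3. Proposition 12 shows that improving on the BJL slack requires at least a linear budget. Below a quadratic budget, it also requires a nonzero error probability.

**Relationship to earlier results.** The upper bound is a short combination of the detour inequality in [5], Behnezhad's matching estimator [6], and a reverse transport inequality. The lower bound is the principal contribution, and its proof is self-contained.

Section 4 gives the algorithm. Sections 5 and 6 construct the hard instances and prove that they are indistinguishable. Sections 7 and 8 derive the consequences for matching, curvature, and screening.

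## 2. Related Work

**Local curvature bounds.** Residual-shell bounds use additional distances to tighten curvature estimates [7]. Micaletto and Nigrelli determine the range of curvatures compatible with prescribed local data [8]. DasGupta, Grigorescu, and Mukherjee relate curvature computation to matching and give upper and lower query bounds [9]. Our lower bound permits arbitrary adaptive inspection of the graph and extends beyond a linear budget.

**Sublinear matching estimation.** A constant approximation requires $\Omega(N)$ queries [10]. Building on the analysis of Yoshida, Yamamoto, and Ito [11], Behnezhad attained ratio $1/2$, up to arbitrarily small error, in $\widetilde O(N)$ time [6]. For every $\delta>0$, Behnezhad, Roghani, Rubinstein, and Saberi exceed $1/2$ in $O(N^{1+\delta})$ time, by a margin that vanishes with $\delta$ [12].

Behnezhad, Roghani, and Rubinstein proved that ratios above $2/3$ require $N^{6/5-o(1)}$ adjacency-list queries [13]. Nearly quadratic lower bounds hold for ratios close to one [14], [15]. To our knowledge, no polynomially superlinear bound was known for any ratio between $1/2$ and $2/3$.

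**Sources of the method.** Hiding rare useful edges among many others, and arguing through decay of correlations along paths, are ideas from [13], [14]. Our label-independent candidate pairs follow the pseudo-edge device of Azarmehr, Behnezhad, Roghani, and Rubinstein [15].

Labels generated by stopped random walks are inspired by the proof of Assadi, Jiang, and Xiang that greedy matching is optimal in one semi-streaming pass [16]. Tang and Zhang give a related consequence for online vertex cover [17]. In those models, an adversary controls the order in which information arrives. A query algorithm chooses its own order. We impose an effective order through separated edge densities, and use hidden reset bits to stop information from traveling along long paths.

**Table 1.** Infimal worst-case slack at fixed laziness $\alpha<1$. The local measures are supplied with the input.

| Validity of the bound | Query budget | Slack | Reference |
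|---|---|---|---|
| Always | Linear to $o(s^2)$ | $2(1-\alpha)$ | [5], Proposition 12 |
| Probability $2/3$ | $o(s)$ | At least $2(1-\alpha)$ | Proposition 12 |
| Probability $2/3$ | $\widetilde O(s)$ or $s^{1+o(1)}$ | $1-\alpha$ | Theorems 4 and 11 |
| Probability $2/3$ | $s^{2-\delta(\varepsilon)}$ | At most $\varepsilon$ | [18] |

## 3. Preliminaries and Query Model

**Measures and curvature.** Let $G$ be a finite connected graph with its unit shortest-path metric. It may be the two-section of a hypergraph. For adjacent vertices $x,y$, let $\mu_x,\mu_y$ be probability measures supported on the open neighborhoods $N(x),N(y)$. Write $s$ for the sum of their support sizes. Fix $\alpha\in[0,1)$, put $\beta=1-\alpha$, and define

$$
\mu_x^\alpha=\alpha\delta_x+\beta\mu_x,\qquad
W=W_1(\mu_x^\alpha,\mu_y^\alpha),\qquad
\kappa^\alpha(x,y)=1-W.
$$

We write $\nu(G)$ for the maximum matching size and $(a)_+=\max\{a,0\}$.

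**Queries and slack.** An algorithm receives the vertex set, the pair $x,y$, and the two measures. A query returns one of the following:

- the distance between two specified vertices;
- the degree of a specified vertex;
- a specified entry of an adjacency list, whose ordering is part of the input.

A *pair query* returns only whether two vertices are adjacent. An algorithm has *slack* $\Delta$ if, on every input, its output $L$ satisfies

$$
\kappa^\alpha(x,y)-\Delta\le L\le\kappa^\alpha(x,y)
$$

with probability at least $2/3$. Our upper bound uses only pair queries. Our lower bounds allow all three query types and unlimited computation.

### 3.1 Statistics and quoted results

Let $C=N(x)\cap N(y)$, $X=N(x)\setminus(C\cup\{y\})$, and $Y=N(y)\setminus(C\cup\{x\})$. Set

$$
c_\wedge=\sum_{z\in C}\min\{\mu_x(z),\mu_y(z)\},\qquad
c_\vee=\sum_{z\in C}\max\{\mu_x(z),\mu_y(z)\},
$$

$$
A=1-\mu_x(y)-\mu_y(x)-c_\vee,\qquad
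B=1-\mu_x(y)-\mu_y(x)-c_\wedge.
$$

With $h=(\alpha+\beta A)_+$, the BJL transport bound is

$$
\Psi=\beta(1-c_\wedge)-\alpha+h+(\alpha+\beta B)_+. \tag{1}
$$

Let $S$ be the largest mass that can be sent along single edges from $X$ to $Y$, with supply at most $\beta\mu_x(u)$ at $u\in X$ and demand at most $\beta\mu_y(v)$ at $v\in Y$.

**Theorem 1 (Kang and Park [5], unit-length shortcuts).** *If $0\le Q\le\min\{S,h\}$, then $W\le\Psi-2Q$.*

**Theorem 2 (Behnezhad [6]).** *Given pair-query access to an $n$-vertex graph and $\varepsilon>0$, a randomized algorithm running in time $n\operatorname{poly}(\log n,1/\varepsilon)$ returns $\widetilde\nu$ with $\nu/2-\varepsilon n\le\widetilde\nu\le\nu$, with probability at least $2/3$.*

### 3.2 An elementary random-graph fact

We say that an event holds *with high probability* if its probability tends to one as $n\to\infty$.

Suppose two vertex sets have equal size at most $n$, and each cross pair is an edge independently with probability at least $p$, where $np\to\infty$. Then, with high probability, a maximal matching misses only $o(n)$ vertices. Indeed, for fixed $\zeta>0$, the probability that some two subsets of size at least $\zeta n$ span no edge is at most $4^n e^{-p\zeta^2n^2}=o(1)$.

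## 4. A Near-Linear Bound with Half the Slack

The first step bounds the slack of $\Psi$ in terms of unit-length shortcuts alone.

**Proposition 3 (Reverse shortcut inequality).**

$$
\Psi-W\le\beta(1-c_\wedge)+\min\{S,h\},
\qquad\text{and}\qquad
\Psi-W\le2\beta.
$$

*Proof.* Put $b=\mu_y(x)$. Let $c_+$ and $c_-$ be the masses of the positive and negative parts of $\mu_x-\mu_y$ on $C$. The definitions give

$$
A=\mu_x(X)-c_--b,\qquad B=\mu_x(X)+c_+-b.
$$

The distance $W$ is the optimal cost of moving the positive part of $\mu_x^\alpha-\mu_y^\alpha$ to its negative part. Evaluate this signed measure on the set consisting of $X$, the vertex $x$, and the common neighbors with positive residual. The result is $\alpha+\beta B$. Hence at least $(\alpha+\beta B)_+$ mass must move, at cost at least one per unit.

The set $X$ supplies mass $\beta\mu_x(X)$. Along single edges it can send at most $S$ to $Y$, at most $\beta c_-$ to $C$, and at most $\beta b$ to $x$. It has no edge to $y$. Thus at least $(\beta A-S)_+$ mass travels distance two or more, and

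$$
W\ge(\alpha+\beta B)_++(\beta A-S)_+.
$$

Subtracting from (1) gives

$$
\Psi-W\le\beta(1-c_\wedge)+\bigl[h-\alpha-(\beta A-S)_+\bigr].
$$

The bracket is at most $h$. Since $h-\alpha\le(\beta A)_+$, it is also at most $S$ and at most $\beta$. ∎

**Theorem 4 (Near-linear curvature bound).** *For every $\varepsilon\in(0,1)$, there is an algorithm with running time $s\operatorname{poly}(\log s,1/\varepsilon)$ whose output satisfies*

$$
\kappa^\alpha(x,y)-(1-\alpha)(1-c_\wedge)-\varepsilon\le L\le\kappa^\alpha(x,y)
$$

*with probability at least $2/3$. The output is never smaller than the BJL bound $1-\Psi$.*

*Proof.* Computing the statistics takes $O(s)$ pair queries. Set $K=\lceil5s/\varepsilon\rceil$. Form an implicit bipartite graph with $\lfloor K\beta\mu_x(u)\rfloor$ copies of each $u\in X$ and $\lfloor K\beta\mu_y(v)\rfloor$ copies of each $v\in Y$. Copies on opposite sides are adjacent when their originals are. Pad this graph with isolated vertices to order $2K$.

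Rounding removes less than one unit from each of at most $s$ capacities. By integrality of maximum flow, the matching number $\nu$ of this graph satisfies $KS-s\le\nu\le KS$.

Apply Theorem 2 with parameter $\varepsilon/5$ and put $\widehat S=(\widetilde\nu)_+/K$. On success, $\widehat S\le S$ and $2\widehat S\ge S-\varepsilon$. Return

$$
L=1-\Psi+2\min\{\widehat S,h\}.
$$

Theorem 1 gives $L\le\kappa^\alpha(x,y)$. Since $2\min\{\widehat S,h\}\ge\min\{S,h\}-\varepsilon$, Proposition 3 gives the other inequality. ∎

The algorithm estimates the available shortcut mass without constructing an allocation. It never tests a length-two detour.

## 5. Hard Instances from Stopped Walks

We construct two distributions on bipartite graphs. One has a vertex cover containing about a quarter of each side. The other has an almost perfect matching.

Each vertex carries a stopped random walk, and two vertices become compatible when their heights have a large sum. In the first distribution, their walks must usually continue in opposite directions if they are to be joined, so they cannot both end at zero. The second distribution relaxes this requirement very rarely.

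### 5.1 Labels and edges

Fix an integer $k\ge1$ and set

$$
m=4k-1,\qquad T=6k^3,\qquad \eta=\frac1{4kT}.
$$

These quantities remain fixed as $n\to\infty$. There are $n$ left vertices and $n$ right vertices. Each receives an independent *label* with three independent components:

- a start time $\sigma$, uniform on $\{1,\dots,T\}$;
- signs $\xi_1,\dots,\xi_T$, independent and uniform on $\{-1,1\}$;
- reset bits $\omega_1,\dots,\omega_T$, independently equal to one with probability $\eta$.

The *height* starts at $z_\sigma=k$. For $\sigma\le t\le T$, a height in $\{0,m\}$ remains fixed. Otherwise,

$$
z_{t+1}=z_t+\xi_t\ \text{ on the left},\qquad
z_{t+1}=z_t-\xi_t\ \text{ on the right}.
$$

A left vertex $u$ and a right vertex $v$ are *compatible at time $t$* if both have started by then and $z_t(u)+z_t(v)\ge m$. This depends only on their start times and their signs before time $t$.

The *future* of $u$ at time $t$ is $f_t(u)=(\xi_t(u),\dots,\xi_T(u))$. It is uniform on a set of size $F_t=2^{T-t+1}$. Define

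$$
\chi_t(u,v)=F_t\,\mathbf 1_{\{f_t(u)=f_t(v)\}}-1.
$$

Set

$$
D=n^{1/(3T+3)},\qquad
p_t=\frac{D^{T+1-t}}n,\qquad
\rho_t=\frac{\log n}{D^{T+1-t}}. \tag{2}
$$

Independently of the labels and of all other pairs, each left–right pair receives *level* $t\in\{1,\dots,T\}$ with probability $p_t$, and level zero otherwise. For large $n$, the probability of a positive level is at most $2p_1<1$.

A pair can be an edge only if it has a positive level $t$ and is compatible at time $t$. It is then made an edge, independently, with probability

$$
\frac1{F_t}\Bigl[1+(1-\rho)\bigl(1-\omega_t(u)\bigr)\bigl(1-\omega_t(v)\bigr)\chi_t(u,v)\Bigr]. \tag{3}
$$

Level $t$ is *closed* if $\rho=0$ and *open* if $\rho=\rho_t$. At a closed level with both reset bits zero, (3) is the indicator that the futures agree. At an open level, (3) is always at least $\rho_t/F_t$.

Let $\mathcal D_j$ be the distribution in which levels $1,\dots,j$ are open and the others are closed. We compare $\mathcal D_0$ with $\mathcal D_T$.

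We use the standard gambler's-ruin identities. A simple random walk started at $k$ and stopped on $\{0,m\}$ has absorption time $J$ and maximum $M$ satisfying

$$
\mathbb EJ=k(m-k)\le3k^2,\qquad
\Pr(M\ge j)=\frac kj\quad(k\le j\le m). \tag{4}
$$

### 5.2 A small cover when all levels are closed

**Proposition 5.** *With high probability, a graph from $\mathcal D_0$ has a vertex cover of size at most $(1/2+2/k)n$.*

*Proof.* Take every vertex that has a nonzero reset bit or has $z_{T+1}>0$.

Consider a level-$t$ edge whose endpoints have no nonzero reset bits. Their futures agree, and their heights at time $t$ sum to at least $m$. If either height is $m$, it stays there. Otherwise both heights lie strictly between $0$ and $m$, and their next steps are opposite. By induction, the sum remains at least $m$. Thus one endpoint has positive final height, and the chosen set is a cover.

The number $T+1-\sigma$ of available steps is uniform on $\{1,\dots,T\}$. The probability of being unabsorbed at the end is therefore at most $\mathbb EJ/T$. By (4), a vertex is chosen with probability at most

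$$
\frac km+\frac{3k^2}{T}+T\eta
\le\frac14+\frac1{12k}+\frac1{2k}+\frac1{4k}
<\frac14+\frac1k.
$$

The law of large numbers completes the proof. ∎

### 5.3 A large matching when all levels are open

**Proposition 6.** *With high probability, a graph from $\mathcal D_T$ has a matching of size at least $(1-1/k-o(1))n$.*

*Proof.* We first pair the maxima of two walks. For $U$ uniform on $(0,1)$, let

$$
M=\min\{m,\lfloor k/U\rfloor\},\qquad
M'=\min\{m,\lfloor k/(1-U)\rfloor\}.
$$

Both have the law in (4). Since $k/U+k/(1-U)\ge4k$, the two floors sum to at least $4k-1$. Hence $M+M'\ge m$.

Sample two infinite sequences of increments, conditioned on their stopped walks having maxima $M$ and $M'$. Each sequence separately consists of independent uniform signs. Let $\tau,\tau'$ be the numbers of steps at which the maxima are first attained. Both have expectation at most $3k^2$.

We next align the maxima in time. Choose $t$ independently and uniformly from $\{1,\dots,T\}$, and accept the sample if $t>\max\{\tau,\tau'\}$. The acceptance probability is at least $1-6k^2/T=1-1/k$.

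On acceptance, give the left label start time $t-\tau$ and the right label start time $t-\tau'$. From these times onward, use the sampled increments as signs, negated on the right. Sample all earlier signs and all reset bits afresh. The heights at time $t$ are $M$ and $M'$, so the labels are compatible at that time.

Conditional on the left increment sequence, the probability of accepting with any specified left start time is at most $1/T$. The same holds on the right. The accepted samples therefore define a measure $\gamma$ on pairs of labels with three properties:

- its mass is at least $1-1/k$;
- each marginal is at most the label distribution;
- every pair in its support is compatible at some time.

There are only finitely many labels, and their empirical frequencies converge in probability. For each label pair $(a,a')$ in the support of $\gamma$, we can thus reserve equal groups of $(\gamma(a,a')-o(1))n$ left and right vertices with those labels. All groups can be chosen disjoint.

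Conditional on the labels, pairs between corresponding groups are edges independently, each with probability at least

$$
\min_t\frac{p_t\rho_t}{F_t}\ge\frac{\log n}{2^Tn}.
$$

Section 3.2 matches all but $o(n)$ vertices of each pair of groups. The union of these matchings has the stated size. ∎

**Example.** For $k=1$, the maximum takes the values $1,2,3$ with probabilities $1/2,1/6,1/3$. Walks with maximum one can be paired with walks with maximum at least two, while only a third of each side is absorbed at the top. This gives the proportion $2/3$. As $k$ grows, the proportion $2k/(4k-1)$ decreases to $1/2$.

## 6. Indistinguishability at Superlinear Budgets

The budget below is large enough to encounter edges that could not occur under $\mathcal D_0$. We show that an algorithm cannot recognize them. To learn about a future at time $t$, it must find a pair of level greater than $t$, and these pairs are about $D$ times rarer.

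**Theorem 7 (Indistinguishability).** *For any algorithm making at most $Q=nD/\log^2n$ pair queries, its output distributions under $\mathcal D_0$ and $\mathcal D_T$ have total variation distance $o(1)$.*

*Proof.* Our bounds will be uniform over algorithms. We may therefore fix the random seed and assume that no pair is queried twice. Since $T$ is fixed, it suffices to compare $\mathcal D_{t-1}$ with $\mathcal D_t$ for one $t$. They differ only in whether $\rho=0$ or $\rho=\rho_t$ at level $t$. Write $F=F_t$ and $\chi=\chi_t$.

**Step 1: An enlarged transcript.** Call $(f_t,\omega_t)$ the *hidden part* of a label, and call everything else its *visible part*. The two parts are independent.

For each query, record its answer and its level. If the level is positive, also record the visible parts of both endpoints. If it exceeds $t$, record their hidden parts as well, and call both endpoints *marked*. The algorithm's output is a function of this transcript, so it suffices to compare transcripts.

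The level of each new query is independent of the preceding transcript. The expected number of positive-level queries is at most

$$
2Qp_1=\frac{2D^{T+1}}{\log^2n}.
$$

With high probability, there are therefore at most $R=D^{T+1}$ of them.

As long as at most $R$ positive-level pairs have been found, they touch at most $R$ vertices on each side. During this period, at most $R^2$ queries have both endpoints already touched. The probability that any of these has positive level is at most $2R^2p_1=2/D$. Thus the queried pairs of positive level form a forest with high probability.

Let $K$ be the number of marked vertices. For $t=T$ it is zero. For $t<T$, we have $\mathbb EK\le4Qp_{t+1}$. In both cases, (2) gives

$$
\rho_t\,\mathbb EK\le\frac4{\log n}. \tag{5}
$$

**Step 2: The likelihood of a forest transcript.** Fix a transcript that has positive probability under $\mathcal D_{t-1}$ and whose positive-level pairs form a forest. Let $\mathcal F$ be the subforest of pairs with levels $1,\dots,t$. It includes pairs that were reported to be nonedges.

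For $e=uv\in\mathcal F$, the probability of its recorded answer, conditional on its level and the labels, has the form

$$
w_e\bigl(1+\theta_e\chi(u,v)\bigr),\qquad w_e>0,\quad|\theta_e|\le1. \tag{6}
$$

Here $w_e$ is determined by the transcript and is the same under both distributions. There are two cases.

If $e$ has level $r<t$, its compatibility, its level-$r$ reset bits, and its signs at times $r,\dots,t-1$ are visible. By (3), the answer probability is then an affine function of $\mathbf 1_{\{f_t(u)=f_t(v)\}}$. Dividing by its mean gives (6), and nonnegativity forces $-1/(F-1)\le\theta_e\le1$. Neither coefficient depends on the level-$t$ reset bits or on whether level $t$ is open.

If $e$ has level $t$, its compatibility is visible, and (3) gives

$$
\theta_e=(1-\rho)\bigl(1-\omega_t(u)\bigr)\bigl(1-\omega_t(v)\bigr)\vartheta_e. \tag{7}
$$

The pair $(w_e,\vartheta_e)$ equals $(1/F,1)$ for an edge, $(1-1/F,-1/(F-1))$ for a compatible nonedge, and $(1,0)$ for an incompatible pair.

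The algorithm is deterministic, so the transcript occurs exactly when the random instance agrees with all its recorded data. Its probability is therefore

$$
P_\rho=c\;\mathbb E\prod_{uv\in\mathcal F}\bigl(1+\theta_{uv}\chi(u,v)\bigr). \tag{8}
$$

The expectation is over independent hidden parts at the unmarked vertices. Marked vertices have their recorded labels. The factor $c$ collects the probabilities of the recorded levels and label data, the factors $w_e$, and the answer probabilities at levels above $t$. It does not depend on $\rho$.

**Step 3: Reduction to paths.** Averaging over the uniform future of a vertex $v$ gives

$$
\mathbb E_v\chi(u,v)=0,\qquad
\mathbb E_v\bigl[\chi(u,v)\chi(v,u')\bigr]=\chi(u,u'). \tag{9}
$$

By the first identity, deleting an unmarked leaf leaves (8) unchanged. Delete such leaves repeatedly, and discard isolated unmarked vertices.

All remaining leaves are marked, so at most $K$ vertices have degree three or more. Call these vertices and the marked vertices *terminals*. There are at most $2K$ terminals, and the remaining forest splits into at most $2K$ paths between them with disjoint interiors.

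Condition on the hidden parts of all terminals. The expectation in (8) then factors over these paths.

**Step 4: The effect on one path.** Consider a path with endpoints $u,u'$ that contains $\ell$ pairs of level $t$. If $\ell=0$, its factor does not depend on $\rho$. Suppose $\ell\ge1$.

First average over the interior futures using (9), and then over the interior reset bits. By (7), the path contributes

$$
Z_\rho=1+(1-\rho)^\ell\,\Theta\,\chi(u,u'),
$$

where $\Theta$ does not depend on $\rho$.

The $\ell$ pairs touch at least $\ell+1$ vertices, of which at least $\ell-1$ are interior. The product of the coefficients $\theta_e$ vanishes unless all these vertices have $\omega_t=0$. Consequently,

$$
|\Theta|\le(1-\eta)^{\ell-1}.
$$

If $\Theta\chi(u,u')\le0$, then $Z_{\rho_t}\ge Z_0\ge0$. Otherwise $Z_0\ge1$, and

$$
Z_0-Z_{\rho_t}\le\rho_t\,\ell(1-\eta)^{\ell-1}F\le\frac{F\rho_t}{\eta}.
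$$

The last inequality uses $\ell\eta(1-\eta)^{\ell-1}\le1$. In either case,

$$
Z_{\rho_t}\ge\Bigl(1-\frac{F\rho_t}{\eta}\Bigr)Z_0. \tag{10}
$$

This bound is independent of the path length.

**Step 5: Summation.** For large $n$, we have $F\rho_t/\eta<1$. Multiply (10) over the paths and average over the unmarked terminals. This yields

$$
P_{\rho_t}\ge\Bigl(1-\frac{2KF\rho_t}{\eta}\Bigr)P_0.
$$

The total variation distance is the sum of $(P_0-P_{\rho_t})_+$ over all transcripts. Nonforest transcripts contribute $o(1)$. By (5), the others contribute at most

$$
\frac{2F}{\eta}\,\rho_t\,\mathbb EK\le\frac{8\cdot2^T}{\eta\log n}=o(1).
$$

Summing over $t=1,\dots,T$ proves the theorem. ∎

The reset bits are what make Step 4 work. Without them, an algorithm could follow a long path of level-$t$ edges and test only whether its two ends have the same future. That one test would check every edge of the path.

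## 7. Optimality for Matching and Curvature

### 7.1 Removing the benefit of other queries

Let $H$ be bipartite with $n$ vertices on each side, where $k$ divides $n$. Partition each side into fixed blocks of size $k$. Call an edge *solitary* if it is the only edge between its two blocks.

**Proposition 8 (Padding).** *There is a bipartite graph $G(H)$, with $N=(1+4/k)n$ vertices on each side, having the following properties.*

1. *It has fixed vertices $x,y$ on opposite sides, each adjacent to the entire other side.*
2. *Any distance, degree, or list query can be answered by reading at most one pair of blocks of $H$, and hence with at most $k^2$ pair queries.*
3. *If the solitary edges of $H$ contain a matching of size $(1-2/k)n$, then $G(H)$ has a perfect matching.*
4. *A vertex cover of $H$ extends, by adding $8n/k$ vertices, to a cover of $G(H)$ containing $x$ and $y$.*

*Proof.* Add a left vertex $a_i$ for each left block $i$ and a right vertex $b_j$ for each right block $j$. Begin with only the edges $ub_j$ and $a_iv$, for all $i,j$ and all original left vertices $u$ and right vertices $v$. Order the adjacency lists in a fixed way.

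For each solitary edge $uv$ between blocks $i$ and $j$, replace

$$
ub_j,\ a_iv\qquad\text{by}\qquad uv,\ a_ib_j.
$$

At each of the four vertices, the new edge takes the list position of the deleted edge. Different pairs of blocks use different edges, so the replacements do not interfere.

Finally, add $3n/k$ *universal* vertices to each side, each adjacent to the whole opposite side. Append these edges to the lists in a fixed order. Choose a universal vertex $x$ on the right and a universal vertex $y$ on the left.

Degrees do not depend on $H$. Each adjacency and each list entry depends on at most one pair of blocks. Distinct vertices on the same side have distance two, and nonadjacent vertices on opposite sides have distance three. This proves (1) and (2).

The matching in (3) leaves equally many nonuniversal vertices on the two sides, at most $3n/k$ on each. Match them to universal vertices, and match the remaining universal vertices to one another. For (4), add all $8n/k$ new vertices to the cover. ∎

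### 7.2 The greedy barrier

**Theorem 9 (Greedy is optimal at near-linear cost).** *For every $\varepsilon\in(0,1/2)$, there is $\delta=\Omega(\varepsilon^3)$ such that the following holds for arbitrarily large $N$. No algorithm making at most $N^{1+\delta}$ distance, degree, and list queries can distinguish, with success probability $2/3$, between the following cases for a bipartite graph $G$ with $N$ vertices on each side:*

$$
\nu(G)=N\qquad\text{and}\qquad\nu(G)\le(1/2+\varepsilon)N.
$$

*Proof.* Take $k=\lceil10/\varepsilon\rceil$ and $\delta=1/(3T+4)$, with $T=6k^3$. Let $n$ tend to infinity through multiples of $k$.

If $H$ is drawn from $\mathcal D_0$, Propositions 5 and 8 show that, with high probability, $G(H)$ has a vertex cover containing $x,y$ of size at most

$$
(1/2+10/k)n\le(1/2+\varepsilon)N. \tag{11}
$$

If $H$ is drawn from $\mathcal D_T$, independence of the levels bounds the expected number of nonsolitary edges by

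$$
n^2k^2(2p_1)^2=4k^2D^{2T}=o(n).
$$

Propositions 6 and 8 then give a perfect matching in $G(H)$ with high probability.

An algorithm making $N^{1+\delta}$ queries to $G(H)$ can be simulated with $k^2N^{1+\delta}$ pair queries to $H$. For large $n$, this is less than $nD/\log^2n$. By Theorem 7, its acceptance probabilities in the two cases differ by $o(1)$. Success probability $2/3$ would require a difference of at least $1/3-o(1)$. ∎

In particular, no algorithm using $N^{1+o(1)}$ queries estimates matching size within a fixed ratio greater than $1/2$, even with additive error $o(N)$. By Kőnig's theorem, none estimates bipartite vertex cover size within a fixed factor below two.

### 7.3 The optimal curvature slack

**Proposition 10 (Matching and curvature).** *Give $G(H)$ the uniform neighborhood measures. If it has a perfect matching, then $\kappa^\alpha(x,y)\ge0$. If it has a vertex cover $\mathcal C$ containing $x,y$, then*

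$$
\kappa^\alpha(x,y)\le-2(1-\alpha)\bigl(1-|\mathcal C|/N\bigr).
$$

*Proof.* The measure $\mu_x$ is uniform on the left side, and $\mu_y$ is uniform on the right. A perfect matching couples them at cost one. Moving the lazy mass across $xy$ gives $W\le1$.

For the second statement, define a function $g$ by

| | In $\mathcal C$ | Outside $\mathcal C$ |
|---|---|---|
| Left | $1$ | $3$ |
| Right | $2$ | $0$ |

Since $\mathcal C$ is a cover, $g$ changes by one across every edge. It is therefore 1-Lipschitz, and $g(x)-g(y)=1$. Hence

$$
W\ge\int g\,d(\mu_x^\alpha-\mu_y^\alpha)
=\alpha+\beta\bigl(3-2|\mathcal C|/N\bigr).
$$

Subtracting from one proves the claim. ∎

**Theorem 11 (Optimal near-linear slack).** *Fix $\alpha\in[0,1)$ and $\varepsilon\in(0,1)$. Every algorithm with slack $(1-\alpha)(1-\varepsilon)$ requires $s^{1+\Omega(\varepsilon^3)}$ queries for arbitrarily large $s$, even for uniform walks on bipartite graphs. Consequently, the infimum of the slacks attainable with $s^{1+o(1)}$ queries is exactly $1-\alpha$.*

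*Proof.* Use the distributions in the proof of Theorem 9 with parameter $\varepsilon/4$. Here $s=2N$, and the supplied measures do not depend on $H$. By (11) and Proposition 10, the two distributions satisfy, with high probability,

$$
\kappa^\alpha(x,y)\ge0
\qquad\text{and}\qquad
\kappa^\alpha(x,y)\le-\beta(1-\varepsilon/2),
$$

respectively. A successful output is at least $-\beta(1-\varepsilon)$ in the first case and strictly smaller in the second. It would therefore distinguish the distributions. Theorem 4 supplies the matching upper bound. ∎

**Dependence on overlap.** The coefficient $1-c_\wedge$ in Theorem 4 is also optimal. Add $j=O(N)$ vertices adjacent only to $x$ and $y$. Then $c_\wedge=j/(N+j)$, all old distances are unchanged, and the new queries have answers independent of $H$. The signed measure $\mu_x-\mu_y$ is multiplied by $1-c_\wedge$. The proof of Proposition 10 therefore multiplies the curvature gap by the same factor.

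### 7.4 Smaller budgets and error-free bounds

Call an algorithm *always valid* if $L\le\kappa^\alpha(x,y)$ for every input and every random seed. Bounds obtained by constructing a feasible coupling have this property.

**Proposition 12.** *No algorithm making $o(s)$ queries has a fixed slack below $2(1-\alpha)$. The same holds for always-valid algorithms making $o(s^2)$ queries.*

*Proof.* Fix $k$, and let $Q$ be the query budget. Let $H$ contain each pair independently with probability $p$, where $np\to\infty$ and $np\le\log n$. With high probability, $H$ has a matching of size $n-o(n)$ and only $o(n)$ nonsolitary edges. Propositions 8 and 10 then give $\kappa^\alpha(x,y)\ge0$ in $G(H)$. The simulation of the algorithm sees at most $k^2Qp$ edges of $H$ in expectation.

If $Q=o(n)$, choose $p$ so that $Qp\to0$. With high probability, the run is identical to the run for the empty graph $H$. In that case the curvature is at most $-2\beta(1-8/k)$.

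If $Q=o(n^2)$, choose $p$ so that $Qp=o(n)$. Let $H'$ contain only the edges seen by the simulation. With the same seed, the runs on $G(H)$ and $G(H')$ coincide. With high probability, $H'$ has a cover of size $o(n)$. Validity on $G(H')$ then forces $L\le-2\beta(1-8/k)+o(1)$.

Taking $k$ large proves both statements. ∎

## 8. Application: Hyperedge Bounds and Threshold Screening

Under mean aggregation of transport costs, the curvature of a hyperedge is the mean of its pair curvatures. Under maximum aggregation, it is their minimum [2], [5]. Let $s_i$ be the support size at vertex $i$.

**Corollary 13 (Hyperedge bounds).** *Fix $\varepsilon>0$, and suppose the measures and two-section adjacency queries are available. For the Equal-Nodes, Equal-Edges, and Weighted-Edges walks of [2], either aggregation can be bounded with slack $1-\alpha+\varepsilon$ in time*

$$
\widetilde O\Bigl((|e|-1)\sum_{i\in e}s_i\Bigr).
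$$

*For each of these walks and aggregations, no fixed slack below $1-\alpha$ is attainable at this cost on all hypergraphs.*

*Proof.* For each pair in $e$, take the median of $O(\log|e|)$ runs of Theorem 4. With a suitable constant, all pair estimates succeed with probability at least $2/3$. Taking their mean or minimum preserves both inequalities.

On a simple graph, all three walks are uniform and both aggregations equal the pair curvature. Theorem 11 gives the converse. ∎

Up to logarithmic factors, this is the cost of evaluating the BJL formula on all pairs of the hyperedge.

For screening at a threshold $\tau$, accept a pair when $L\ge\tau$. Subject to a failure probability that can be reduced by repetition, this accepts no pair with curvature below $\tau$ and accepts every pair with curvature at least $\tau+1-\alpha+\varepsilon$. The margin cannot be uniformly reduced. For any fixed $\tau\in(-(1-\alpha),0]$, our instances show that no near-linear test can accept all nonnegatively curved pairs while rejecting all pairs below $\tau$.

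## 9. Discussion and Limitations

The lower bounds concern worst-case query complexity. They do not predict the slack on a particular dataset, and they do not cover preprocessing that reads the whole graph. The construction has constants exponential in $T$, so its conclusions are asymptotic.

The exponent in Theorem 9 must tend to one as the ratio tends to $1/2$, by the algorithm of [12]. We have not determined the optimal rate.

The converse in Corollary 13 uses hyperedges of size two. The best constant for mean aggregation on hyperedges of a fixed larger size remains open. Barycentric aggregation is not treated.

## 10. Conclusion

Near-linear work can remove half of the worst-case slack of the BJL curvature bound, and no more. The improvement comes from estimating unit-length shortcut mass with a greedy matching estimator. The obstruction applies to every adaptive algorithm, and it shows that the greedy ratio $1/2$ is itself optimal for near-linear matching estimation.
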